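# Robust Fourier and Polynomial Curve Fitting at Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to fit a bounded trigonometric polynomial in a fixed number $n$ of variables to $N^n$ equally spaced samples. Every sample carries adversarial noise of size $\delta$, and many are outliers. The frequencies lie in $N\Omega$ for a fixed compact symmetric set $\Omega\subset(-1/2,1/2)^n$ of measure $R$, so there are at most about $RN^n$ unknowns. The outlier errors are independent, with unknown distributions. We assume that each sample is an inlier with probability at least $\alpha$, and that no nonzero error, up to a small fixed relative tolerance, has probability above some $\beta<\alpha$. This covers any outlier rate below $1/2$ with arbitrary values fixed in advance, and any rate below $1$ with values from a fixed continuous distribution.**

**We show that whenever $\alpha>R$ and $\delta\ge 2^{-N}$, one can compute in polynomial time**

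1. **a polynomial with $\ell_\infty$ error $\exp(O((\log N)^{1/n}))\,\delta$, with high probability, and**
2. **the value at any given sample point up to error $O(\delta)$, with probability $0.99$.**

**Thus it suffices that the inliers slightly outnumber the unknowns. The exponent in the running time depends on the fixed parameters. When $\Omega$ has positive measure and a null boundary, both the threshold $R$ and the form of the first error bound are optimal for this model. We obtain the same threshold for algebraic polynomials sampled at Chebyshev nodes.**

***Index Terms*—Error-correction; Polynomial regression; Reed-Solomon codes; Channel capacity.**

## I. Introduction

How many samples of a curve must be good before the curve can be found efficiently? A trigonometric polynomial of degree $d$ has $2d+1$ coefficients, so at least that many inliers are needed. We ask whether this count is also enough when the inliers are noisy and we are not told where they are.

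In the language of coding theory, the values of such polynomials at $N$ equally spaced points form a real Reed-Solomon code of rate $R=(2d+1)/N$. Wolf [Wol83] proposed using these codes against impulse noise. The question is whether they can be decoded stably up to their capacity, which is an outlier rate of $1-R$.

Without inlier noise, a great deal is known. Welch and Berlekamp [WB86] correct a $(1-R)/2$ fraction of errors, and Guruswami and Sudan [GS99] list decode a $1-\sqrt R$ fraction. Recent work reaches $1-R$ over prime fields [BCP+26], [Jer26]. These guarantees concern exact agreement between the data and the polynomial.

Arora and Khot [AK03] posed the problem with noisy inliers and randomly placed outliers. Guruswami and Zuckerman [GZ16] made the Welch-Berlekamp method tolerate noise by constructing an approximate error locator. They handle an outlier rate of about $1/\log d$ with $d\,\mathrm{polylog}(d)$ samples. Kane, Karmalkar and Price [KKP17] handle every outlier rate below $1/2$, with error close to $2\delta$, from $O(d\log d)$ samples. Arora et al. [ABB+24] extend this to several variables. In all of these results the code rate tends to zero.

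We reach capacity in the presence of noise, in any fixed number of variables and for frequency sets of any shape. Call a compact set $\Omega=-\Omega\subset(-1/2,1/2)^n$ a *spectrum*, and let $R=|\Omega|$ be its measure. Let $V_N(\Omega)$ be the space of real functions

$$p(x)=\sum_{k\in\mathbb Z^n\cap N\Omega}c_k\,e^{2\pi i k\cdot x/N}.$$

The Reed-Solomon case is $n=1$ and $\Omega=[-R/2,R/2]$. There is an unknown $p\in V_N(\Omega)$ with $\|p\|_\infty\le1$.

**Input:** $\delta$ and the values $y(a)=p(a)+z(a)+\nu(a)$ for $a\in\mathbb Z_N^n$, where $|\nu(a)|\le\delta$.

**Output:** $q\in V_N(\Omega)$ that is close to $p$.

The outliers are the points where $z(a)\ne0$. Fix $0\le\beta<\alpha$ and $0<\eta<1$. The random vector $z$ is *admissible* if its coordinates are independent and, for every $a$,

$$\Pr[z(a)=0]\ge\alpha,\qquad \Pr\big[\,|z(a)-v|\le\eta|v|\,\big]\le\beta\quad\text{for all }v\neq0. \tag{1}$$

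The distributions may vary with $a$ and are unknown to the algorithm. An adversary may choose $p$ and $\nu$ after seeing $z$.

Condition (1) says that the correct value is the most likely one. Some such condition is needed, since otherwise the data could be an even mixture of two curves. It holds, for suitable $\beta$ and $\eta$, in each of these cases:

- An adversary writes down an arbitrary error for every point, and each is applied independently with probability $\rho<1/2$.
- The $z(a)$ are i.i.d. from any fixed distribution whose strictly heaviest atom is at $0$.
- The samples of a fixed $p$ are replaced by uniform values in $[-1,1]$, independently with any probability $\rho<1$.

**Theorem 1.** *(Informal, uniform error) Fix a spectrum of measure $R$, and let $z$ be admissible with $\alpha>R$. For $\delta\ge2^{-N}$, a polynomial-time algorithm finds with high probability a $q\in V_N(\Omega)$ with $\|p-q\|_\infty\le\exp(O((\log N)^{1/n}))\,\delta$.*

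**Theorem 2.** *(Informal, pointwise error) Under the same assumptions, the value of $p$ at any given sample point can be computed in polynomial time up to error $O(\delta)$, with probability $0.99$.*

**Theorem 3.** *(Informal for $[-1,1]^n$) Fix $\lambda$ with $\lambda^n<\alpha$. Theorem 1 also holds for algebraic polynomials of degree at most $\lambda M$ in each variable, sampled on the grid of $M^n$ Chebyshev nodes.*

For example, let $40\%$ of the samples be outliers with arbitrary preset values. Then $1.67(2d+1)$ samples suffice, whereas the Welch-Berlekamp algorithm needs $5(2d+1)$ even without noise.

The appendix shows that the threshold $R$ is optimal, and that the factor $\exp(\Theta((\log N)^{1/n}))$ cannot be avoided. For $n=1$ this factor is polynomial in $N$, and for $n\ge2$ it is $N^{o(1)}$. It comes from rare clusters of outliers. Haikin and Zamir [HZ16] discuss such amplification for erasures.

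The results have two limitations. First, the exponent in the running time depends on $n,\Omega,\alpha,\beta,\eta$ and is very large. Second, our outlier values cannot depend on which other points are outliers, as they can in [GZ16], [KKP17]. With that dependence, capacity is out of reach already for $n=1$. If $(1-R)/2<\rho\le1/2$, then two disjoint random sets $O,O'$ of density $\rho$ together support a nonzero codeword $f$. The data $f\cdot 1_O$ is then explained equally well by $0$ and by $f$.

*Related Work:* Donoho, Javanmard and Montanari [DJM13] reach the analogous threshold in compressed sensing with specially designed random matrices and a known prior. Javanmard and Montanari [JM12] give empirical evidence for a Gabor variant of that scheme. In our setting the code is given and the distributions are unknown.

Our proof borrows several ideas:

- Low-degree multipliers made by powering appear in [GZ16], and repeated refinement of the residual in [KKP17].
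- Exhaustive search on blocks of logarithmic size is familiar from concatenated codes [For66], and tournaments from density estimation [DL01].
- Symmetry and sharp thresholds were combined for erasure decoding by Kudekar et al. [KKM+17].
- Prediction from the past underlies Szegő's theorem on finitely valued sequences with a spectral gap; see [BSW18].
- Describing a hypothesis by the mistakes of a predictor is standard in online learning [BPS09].

## II. Fitting a Fourier polynomial at capacity

Fix $n,\Omega,\alpha,\beta,\eta$ with $\alpha>\max(|\Omega|,\beta)$. We may assume $\alpha<1$. Constants may depend on these parameters. "Polynomial time" means polynomially many real arithmetic operations and linear programs of polynomial size.

Put $\Omega_j=\Omega+[-jb,jb]^n$. Since $\Omega$ is compact, we can choose $b>0$ and $\sigma<1/2$ with

$$\Omega_5\subset[-\sigma,\sigma]^n\qquad\text{and}\qquad|\Omega_5|<\alpha .$$

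A function *has spectrum* $\Omega'$ if it is a real finite linear combination of the $e^{2\pi i\xi\cdot x}$ with $\xi\in\Omega'$. We write $\|f\|_\infty$ for the supremum of $|f|$ over $\mathbb R^n$, $\|f\|_A$ for the supremum over $A$, and $\|f\|=\|f\|_{\mathbb Z^n}$. The $\ell_2$ norm on a finite set $A$ is $|f|_A$.

Subsets of $\mathbb Z_L^n$ are also viewed as periodic subsets of $\mathbb Z^n$. A *cube of side $W$* is a translate of $\{1,\dots,W\}^n$ in $\mathbb Z^n$. The open real cube of side $w$ centered at $x$ is $U(x,w)$.

A set $A\subset\mathbb Z_L^n$ is *$\Lambda$-norming for $\Omega_j$* if $\|f\|\le\Lambda\|f\|_A$ for all $f\in V_L(\Omega_j)$. When no spectrum is named, we mean $\Omega_2$. This property passes to supersets, and it can be tested with $L^n$ linear programs.

### A. Classical tools

We use two standard facts. The first is that $\dim V_L(\Omega_j)\le(|\Omega_j|+o(1))L^n$. The second follows from the sampling formula with a rapidly decaying kernel: there is a constant $C_0\geq 1$ such that

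$$\|f\|_\infty\le C_0\|f\|\quad\text{whenever $f$ has spectrum }[-\sigma,\sigma]^n .$$

Our main analytic tool limits how fast a band-limited function can decay.

**Proposition II.1** (Logarithmic integral)**.** *Let $h$ be entire of exponential type at most $\varrho$, with $|h|\le1$ on $\mathbb R$. If $t>0$ and $|h(0)|\ge e^{-t}$, then*

$$\int_{\mathbb R}\frac{\log(1/|h(v)|)}{v^2+t^2}\,dv\le\pi^2(1+\varrho).$$

*Proof.* For nonreal $\zeta$ we have the classical inequality [Boa54, Chapter 6]

$$\log|h(\zeta)|\le\varrho\,|\mathrm{Im}\,\zeta|+\frac1\pi\int_{\mathbb R}\frac{|\mathrm{Im}\,\zeta|}{|v-\zeta|^2}\log|h(v)|\,dv .$$

Average it over the circle $|\zeta|=t$. By subharmonicity, the left side averages to at least $-t$. On the right, use $|v-\zeta|^2\le2(v^2+t^2)$ and the fact that $|\mathrm{Im}\,\zeta|$ averages to $2t/\pi$. ∎

An *$r$-random* set contains each point independently with probability $r$. The *total influence* of a Boolean function of such a set is the expected number of pivotal points. For a monotone function $F$, the Margulis-Russo formula says that it equals the derivative of $\Pr[F=1]$ in $r$.

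**Proposition II.2** (Friedgut's junta theorem [Fri98])**.** *Let $r$ lie in a compact subinterval of $(0,1)$, and let $F$ have total influence at most $D$. For every $\epsilon>0$, $F$ agrees with probability at least $1-\epsilon$ with a Boolean function of at most $k$ coordinates. Here $k$ depends only on $D$, $\epsilon$ and the subinterval.*

### B. Informal description of idea

Multiplying the data by a narrow-band bump turns a small window into a complete instance of the same problem, at almost the same rate. Condition (1) survives because it is invariant under rescaling each coordinate. A window with $O(\log N)$ points can be searched exhaustively, and decoding all windows halves our error. So it is enough to *recognize* the true inlier set among all subsets of a window.

We do this by a tournament. Two candidate polynomials are compared on the points where they differ, and the one that fits more of these points wins. If the rival were fixed in advance, the truth would win because $\alpha>\beta$. But the rival depends on the data, and there are too many possible rivals for a union bound.

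The key point is that every serious rival is *predictable*. Scan a cube in lexicographic order. If a rival fits the data on a norming set, then its next value is nearly determined by the points it has fitted so far. We can therefore guess whether it fits the next point, and we are rarely wrong. The rival is described by the short list of our mistakes. For each such list, the score of the match is controlled by a submartingale, and now the union bound succeeds.

This argument needs a cube on much of which the two candidates differ by nearly their maximum distance, on a logarithmic scale. Proposition II.1 supplies such a cube, and it also supplies the predictor.

### C. Low-degree multipliers and their consequences

For $w>0$, let $k=\lfloor bw\rfloor$ and define the bump

$$\psi_w(x)=\prod_{i=1}^n\left(\frac{\sin(2\pi bx_i/k)}{2\pi bx_i/k}\right)^k .$$

It satisfies $\psi_w(0)=1$ and $|\psi_w|\le1$, and its Fourier transform is supported in $[-b,b]^n$.

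**Lemma II.3.** *The following holds for any $b>0$ once $bw$ exceeds a constant depending only on $n$. Outside $U(0,w)$ we have $|\psi_w|\le e^{-bw}$. Moreover, let $f$ have spectrum $\Omega'$, let $x\in\mathbb R^n$, and let $L\ge w$ be an integer. Then there is $g\in V_L(\Omega'+[-b,b]^n)$ with*

$$|g(a)-\psi_w(a-x)f(a)|\le e^{-bw}\|f\|_\infty\quad\text{for all real $a$ with }\|a-x\|_\infty\le L/2 .$$

*Proof.* The $i$th factor of $\psi_w(v)$ has modulus at most $(w/(2\pi|v_i|))^k$. Since $\pi>e$, this gives the first claim.

Let $g(a)=\sum_{j\in\mathbb Z^n}\psi_w(a+Lj-x)f(a+Lj)$. By Poisson summation, $g$ lies in the stated space. If $j_i\neq0$, the $i$th factor of the $j$th term is at most $(\pi|j_i|)^{-k}$ in modulus. So the terms with $j\ne0$ contribute at most $((1+4\pi^{-k})^n-1)\|f\|_\infty\le e^{-bw}\|f\|_\infty$. ∎

**Corollary II.4.** *Let $w,L,x$ be as above and $j\le2$. If $f$ has spectrum $\Omega_j$ and $A\subset\mathbb Z_L^n$ is $\Lambda$-norming for $\Omega_{j+1}$, then*

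$$|f(x)|\le C_0\Lambda\big(\|f\|_{A\cap U(x,w)}+3e^{-bw}\|f\|_\infty\big).$$

*Proof.* The function $g$ of Lemma II.3 satisfies $\|g\|_A\le\|f\|_{A\cap U(x,w)}+2e^{-bw}\|f\|_\infty$. Also $|f(x)|\le C_0\Lambda\|g\|_A+e^{-bw}\|f\|_\infty$. ∎

**Lemma II.5.** *For every $\kappa>0$ there is $\theta(\kappa)>0$ such that, for large $L$, every subset of $\mathbb Z_L^n$ that misses at most $\theta(\kappa)L^n$ points is $e^{\kappa L}$-norming for $[-\sigma,\sigma]^n$.*

*Proof.* First let $n=1$, and let the missing set $T$ have at most $\theta_1L$ points, where $2\sigma+\theta_1<1$. Put $\omega=e^{2\pi i/L}$. For $x\in T$, consider the error locator

$$E(a)=\prod_{j\in T\setminus\{x\}}\frac{\omega^a-\omega^j}{\omega^x-\omega^j}.$$

The $i$th nearest $j$ is at distance at least $i/2$ from $x$, so its factor is at most $L/i$ in modulus. Hence $\|E\|\le(e/\theta_1)^{\theta_1L}$.

For $f\in V_L([-\sigma,\sigma])$, the product $fE$ has fewer than $L$ frequencies, so one of its discrete Fourier coefficients vanishes. This gives $|f(x)|\le\Lambda_1\|f\|_{T^c}$ with $\Lambda_1=L(e/\theta_1)^{\theta_1L}$.

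For general $n$, suppose that at most $(\theta_1L)^n$ points are missing. All but at most $\theta_1L$ of the hyperplanes $a_1=\text{const}$ miss at most $(\theta_1L)^{n-1}$ points. Apply induction in those hyperplanes, and then the one-dimensional case in the first coordinate. The norming constant is $\Lambda_1^n$, which is at most $e^{\kappa L}$ if $\theta_1$ is small. ∎

We can now prove the two facts promised in Section II-B.

**Lemma II.6** (Prediction)**.** *There is a constant $K\ge1$ such that the following holds for large $t$ and $\ell\ge Kt$. Let $A\subset\mathbb Z_\ell^n$ be $e^t$-norming, let $h\in V_\ell(\Omega_1)$ with $\|h\|_\infty\le1$, and let $x\in\mathbb Z^n$. Suppose that $|h(a)|\le e^{-Kt}$ for all $a\in A$ with $a_1<x_1$ and $\|a-x\|_\infty\le2Kt$. Then $|h(x)|\le e^{-t}$.*

*Proof.* Let $\mathbf e_1$ be the first unit vector. For $4t/b\le v\le Kt$, apply Corollary II.4 at the point $x-v\mathbf e_1$ with $w=v$. It gives

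$$|h(x-v\mathbf e_1)|\le4C_0e^{t-bv}\le e^{-bv/2}.$$

If $|h(x)|>e^{-t}$, then Proposition II.1 on this line yields

$$\pi^2(1+\pi)\ge\int_{4t/b}^{Kt}\frac{bv/2}{v^2+t^2}\,dv\ge\frac b4\log\frac{bK}4 .$$

This is false when $K$ is large enough. ∎

**Lemma II.7** (Plateaus)**.** *There is $c_0>0$ such that for every $\epsilon\in(0,1)$ there is an integer $J$ with the following property. For large $\ell$ and every nonzero $f\in V_\ell(\Omega_1)$, some cube of side $W\in[2^{-J-1}\ell,\ell]$ has at least $c_0W^n$ points at which $|f|\ge e^{-\epsilon W/2}\|f\|_\infty$.*

It is important that $c_0$ does not depend on $\epsilon$.

*Proof.* Normalize so that $\|f\|_\infty=|f(x_0)|=1$, and put $G=\log(1/|f|)$. Apply Proposition II.1 with $t=1$ to every line through $x_0$, and integrate over directions. We obtain

$$\int_{\|x-x_0\|_2\ge1}\frac{G(x)}{\|x-x_0\|_2^{\,n+1}}\,dx=O(1).$$

For $1\le j\le J$, let $Q_j$ be a cube of side $W_j=\lfloor2^{-j}\ell\rfloor$ inside $x_0+[2^{-j}\ell,2^{1-j}\ell)^n$. Let $U_j$ be the real cube of side $W_j/2$ with the same center. The $U_j$ are disjoint, so some $j$ satisfies $\int_{U_j}G=O(W_j^{n+1}/J)$. Fix this $j$, and put $W=W_j$ and $w=\lfloor\epsilon W/4\rfloor$. If $J$ is large, Markov's inequality gives $G(x)\le bw/4$ on at least half of $U_j$.

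Let $D=\{a\in\mathbb Z^n:|f(a)|\ge e^{-bw}\}$ and $\theta=\theta(b/2)$. We claim that each $x$ in this half has $|D\cap U(x,w)|>\theta w^n$. If not, delete these points from $\mathbb Z_w^n$. By Lemma II.5, what remains is $e^{bw/2}$-norming. Corollary II.4 with $L=w$ then gives $|f(x)|\le4C_0e^{-bw/2}<e^{-bw/4}$, a contradiction.

For $x\in U_j$, all lattice points of $U(x,w)$ lie in $Q_j$. Integrating the claim over $x$ gives

$$w^n|D\cap Q_j|\ge\theta w^n\cdot\tfrac12(W/2)^n .$$

Since $bw\le\epsilon W/2$, we may take $c_0=2^{-n-1}\theta$. ∎

### D. Assumptions on the noise

We first analyze the algorithm under two deterministic conditions on a window $\mathbb Z_\ell^n$. They involve constants $\epsilon\in(0,1)$ and $\kappa\le b/8$, which are fixed in Section II-G. Let $J$ come from Lemma II.7, and put $\Lambda=e^{\kappa\ell}$.

For nonzero $f\in V_\ell(\Omega_1)$, let $s(f)$ be the power of two in $[C_0\|f\|,2C_0\|f\|)$. Thus $\|f\|_\infty\le s(f)$. For a cube $Q$ of side $W\in[2^{-J-1}\ell,\ell]$, define the weights

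$$\varphi(a)=\min\Big(1,\ \frac{e^{\epsilon W}|f(a)|}{s(f)}\Big),\qquad\varphi_Q(A)=\sum_{a\in A\cap Q}\varphi(a).$$

We call $Q$ a *plateau* of $f$ if $\varphi_Q(Q)\ge c_0W^n$. By Lemma II.7, every nonzero $f$ has a plateau when $\ell$ is large. The weights and plateaus of $f$ and $-f$ are the same.

Let $z:\mathbb Z_\ell^n\to\mathbb R$ have zero set $S$, and let $\tau>0$. We say that $z$ is *$\tau$-good* if both of the following hold.

1. $S$ is $\Lambda$-norming.
2. Let $f\in V_\ell(\Omega_1)$ satisfy $\tau\le\|f\|\le2e^\ell\tau$, and let $A$ be $\Lambda$-norming with $\|f-z\|_A\le e^{-b\ell/4}\|f\|$. Then $\varphi_Q(S)>\varphi_Q(A)$ for every plateau $Q$ of $f$.

### E. Tournament based algorithm

**Window Algorithm:**

INPUT: $\tau>0$ and $y=g+z+\nu$ on $\mathbb Z_\ell^n$, where $g\in V_\ell(\Omega_1)$, $\|g\|\le e^\ell\tau$, $\|\nu\|\le\tau$, and $z$ is $\tau$-good.

DESIRED OUTPUT: $\hat g$ with $\|\hat g-g\|\le2e^{b\ell/2}\tau$.

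1. For every $\Lambda$-norming $A\subset\mathbb Z_\ell^n$, use linear programming to look for $g_A\in V_\ell(\Omega_1)$ with $\|g_A\|\le e^\ell\tau$ and $\|g_A-y\|_A\le\tau$. If one exists, fix it and call $A$ a *candidate*.
2. Say that a candidate $A$ *defeats* a candidate $A'$ if $f=g_{A'}-g_A$ satisfies $\|f\|\ge e^{b\ell/2}\tau$ and has a plateau $Q$ with $\varphi_Q(A)>\varphi_Q(A')$.
3. Output $g_A$ for an undefeated candidate $A$, or $0$ if there is none.

**Fourier Curve Fit Algorithm:**

INPUT: $\delta$ and $y=p+z+\nu$ on $\mathbb Z_N^n$.

DESIRED OUTPUT: $q\in V_N(\Omega)$ with $\|p-q\|_\infty\le e^{b\ell}\delta$.

Start with $q_0=0$ and $k=0$. While $2^{-k}\ge e^{b\ell}\delta$, do the following.

1. Put $\tau_k=2^{1-k}e^{-b\ell}$.
2. For each $x\in\mathbb Z_N^n$, run the Window Algorithm with $\tau_k$ on the data
$$a\mapsto\psi_\ell(a)\,(y-q_k)(x+a),\qquad a\in\mathbb Z^n\cap[-\ell/2,\ell/2)^n .$$
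Let $r(x)$ be the value of its output at $0$.
3. Let $q_{k+1}\in V_N(\Omega)$ minimize $\|q_{k+1}-q_k-r\|$, and increase $k$ by one.

Output the last $q_k$.

### F. Analysis

Throughout this subsection, $\ell\le N$ is sufficiently large.

**Lemma II.8.** *The Window Algorithm produces its desired output.*

*Proof.* The zero set $S$ of $z$ is a candidate, because it is norming and $g$ is feasible for it. Since $\|g_S-g\|_S\le2\tau$, we have $\|g_S-g\|\le2\Lambda\tau$.

Let $A$ be a candidate for which $f=g_A-g_S$ has $\|f\|\ge e^{b\ell/2}\tau$. Then $\|f\|\le2e^\ell\tau$, and

$$\|f-z\|_A\le\|g_A-y\|_A+\|\nu\|+\|g-g_S\|\le4\Lambda\tau\le e^{-b\ell/4}\|f\| .$$

By the second condition, $S$ outweighs $A$ on every plateau of $f$, and at least one plateau exists. So $S$ defeats $A$, and $A$ does not defeat $S$.

It follows that $S$ is undefeated, and that every undefeated $A$ has $\|g_A-g_S\|<e^{b\ell/2}\tau$. The triangle inequality finishes the proof. ∎

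Write $z_x(a)=\psi_\ell(a)z(x+a)$ for the outlier vector in the window at $x$.

**Lemma II.9.** *If $z_x$ is $\tau_k$-good for every $x$ and every round $k$, then the Fourier Curve Fit Algorithm produces its desired output.*

*Proof.* We show by induction that $\|p-q_k\|_\infty\le2^{-k}$. By Lemma II.3, the data in the window at $x$ equals $g+z_x+\nu'$, where $g\in V_\ell(\Omega_1)$ and

$$\|g\|\le2^{1-k}\le e^\ell\tau_k,\qquad\|\nu'\|\le\delta+2^{-k}e^{-b\ell}\le\tau_k .$$

Moreover, $g(0)$ is within $2^{-k}e^{-b\ell}$ of $(p-q_k)(x)$. Lemma II.8 now gives $\|q_k+r-p\|\le5e^{-b\ell/2}2^{-k}$. Therefore

$$\|p-q_{k+1}\|_\infty\le10C_0e^{-b\ell/2}2^{-k}\le2^{-k-1}.$$

The loop ends with $2^{-k}<e^{b\ell}\delta$. ∎

### G. Random errors

We now show that an admissible vector is good, except with probability exponentially small in the volume of the window.

**Lemma II.10.** *For every $\kappa>0$ there is $c>0$ such that, for large $L$, an $\alpha$-random $S\subset\mathbb Z_L^n$ is $e^{\kappa L}$-norming for $\Omega_3$ with probability at least $1-e^{-cL^n}$.*

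*Proof.* Put $m=L^n$. Choose $r<\alpha_1<\alpha$ such that $\dim V_L(\Omega_5)\le rm$ for large $L$.

*Step 1: a point is determined with constant probability.* Let $S$ be $\alpha_1$-random, and let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the restrictions of $V_L(\Omega_5)$. Its trace is at most $rm$. By translation invariance,

$$\mathbb E[\Pi(0,0)\mid0\in S]\le r/\alpha_1=:1-2\mu .$$

Given $0\in S$, we therefore have $\Pi(0,0)\le1-\mu$ with probability at least $\mu$. Since $f(0)^2\le\Pi(0,0)|f|_S^2$, this event implies

$$|f(0)|\le\mu^{-1/2}|f|_{S\setminus\{0\}}\quad\text{for all }f\in V_L(\Omega_5). \tag{2}$$

*Step 2: a point is determined with probability near one.* Let $F$ be the indicator of (2). It is a monotone function of $S\setminus\{0\}$. By the mean value theorem, its total influence is at most $1/(\alpha-\alpha_1)$ at some density in $[\alpha_1,\alpha]$.

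Fix $\epsilon_1\in(0,1)$. At this density, Proposition II.2 gives a function $F'$ with $\Pr[F\ne F']\le\epsilon_1\mu/2$ that depends only on a set $\Gamma\not\ni0$ of $O(1)$ points. Then $\Pr[F'=1]\ge\mu/2$, so $\Pr[F=0\mid F'=1]\le\epsilon_1$. Some setting of the points of $\Gamma$ thus makes $F=1$ with probability at least $1-\epsilon_1$. By monotonicity, an $\alpha$-random $S$ has $F(S\cup\Gamma)=1$ with probability at least $1-\epsilon_1$.

We remove $\Gamma$ with an error locator. For each $j\in\Gamma$, choose a coordinate $i$ with $j_i\ne0$ in $\mathbb Z_L$, and form $(\omega^{a_i}-\omega^{j_i})/(1-\omega^{j_i})$, where $\omega=e^{2\pi\sqrt{-1}/L}$. Let $E(a)$ be the real part of the product of these factors. Then $E(0)=1$, $E$ vanishes on $\Gamma$, $\|E\|\le L^{|\Gamma|}$, and $E\in V_L([-b,b]^n)$ for large $L$. Applying (2) for $S\cup\Gamma$ to $fE$ gives

$$|f(0)|\le L^{O(1)}\|f\|_S\quad\text{for all }f\in V_L(\Omega_4).$$

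Say that $S$ *determines* $x$ if this bound holds with $x$ in place of $0$. By Markov's inequality, with probability at least $1/2$ the set $S$ determines all but $2\epsilon_1m$ points.

*Step 3: all points, with high probability.* By the bounded differences inequality [McD89], a point of a product space with $m$ coordinates is within Hamming distance $\epsilon_1m$ of any given event of probability at least $1/2$, except with probability $2e^{-\epsilon_1^2m/2}$. So we may assume that there is a set $T$ with $|T|\le\epsilon_1m$ such that $S\cup T$ determines all but $2\epsilon_1m$ points.

The orthogonal projection of $\mathbb R^{m}$ onto $V_L([-b,b]^n)$ has a constant diagonal $\lambda_0\ge b^n$. Let $\Pi'$ be the projection onto the subspace of its elements that vanish on $T$. Then $\Pi'(x,x)\le\lambda_0$ for all $x$, and the trace of $\Pi'$ is at least $\lambda_0m-|T|$. So $\Pi'(x,x)\ge\lambda_0/2$ for all but $2|T|/\lambda_0$ points $x$. For these $x$, the locator $E_x=\Pi'(\cdot,x)/\Pi'(x,x)$ vanishes on $T$, equals $1$ at $x$, and has $\|E_x\|\le2/\lambda_0$.

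Let $f\in V_L(\Omega_3)$. If such an $x$ is also determined by $S\cup T$, then the bound for $fE_x$ gives $|f(x)|\le L^{O(1)}\|f\|_S$. This covers all $x$ outside a set of size $2\epsilon_1(1+b^{-n})m$. Choose $\epsilon_1$ so that this size is at most $\theta(\kappa/2)m$, and apply Lemma II.5. ∎

We can now fix the remaining constants, in the following order. Here $H$ is the binary entropy in nats.

$$\gamma=(\alpha-\beta)c_0/4,$$

$$I\text{ an integer with }4/I\le\gamma\text{ and }H(2/I)\le\gamma^2/16,$$

$$\epsilon=\frac{b}{8nIK(2K)^I},\qquad J=J(\epsilon),\qquad\kappa=2^{-J-1}\epsilon. \tag{3}$$

**Lemma II.11.** *There is $c>0$ such that, for large $\ell$ and any fixed $\tau>0$, an admissible $z$ on $\mathbb Z_\ell^n$ is $\tau$-good with probability at least $1-e^{-c\ell^n}$.*

*Proof.* The zero set $S$ stochastically dominates an $\alpha$-random set, so Lemma II.10 gives the first condition. We turn to the second.

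*Predictors.* A predictor is specified by four items:

- a cube $Q$ of side $W\in[2^{-J-1}\ell,\ell]$, taken modulo $\ell$;
- one of the $O(\ell)$ possible values $s$ of $s(f)$;
- a level $t\in\{t_1,\dots,t_I\}$, where $t_i=(2K)^i\epsilon W$;
- a set $X\subset Q$ with $|X|\le2W^n/I$.

By (3), every level satisfies

$$t\ge2\epsilon W\ge\kappa\ell\qquad\text{and}\qquad Kt\le\frac{bW}{8nI}. \tag{4}$$

The predictor scans $Q$ in lexicographic order and builds a set $P$, which is initially empty. At the point $x$, it considers all $f'\in V_\ell(\Omega_1)$ with

$$\|f'\|_\infty\le s\qquad\text{and}\qquad\|f'-z\|_P\le e^{-Kt}s .$$

It lets $f_x$ be the one of least $\ell_2$ norm, or $0$ if there is none, and it predicts $v_x=f_x(x)$. It then reads $z(x)$ and guesses that $x$ belongs in $P$ exactly when $|z(x)-v_x|\le3e^{-t}s$. It follows this guess if $x\notin X$, and does the opposite if $x\in X$.

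*The union bound.* For a fixed predictor, $v_x$ depends only on earlier values of $z$. Put $\hat\varphi(x)=\min(1,e^{\epsilon W}|v_x|/s)$ and

$$Y_x=\hat\varphi(x)\Big(\mathbf 1[z(x)=0]-\mathbf 1\big[|z(x)-v_x|\le\eta|v_x|\big]-(\alpha-\beta)\Big).$$

We have $|Y_x|\le2$, and $Y_x=0$ if $v_x=0$. By (1) and independence, the conditional mean of $Y_x$ given the past is nonnegative. Azuma's inequality shows that

$$\sum_{x\in Q}Y_x\ge-\gamma W^n \tag{5}$$

fails with probability at most $e^{-\gamma^2W^n/8}$. For each $(Q,s,t)$ there are at most $e^{\gamma^2W^n/16}$ sets $X$, and there are $\ell^{O(1)}$ such triples. Hence (5) holds for all predictors with probability $1-e^{-\Omega(\ell^n)}$. Assume that it does.

*Every rival is tracked by a predictor.* Let $f,A,Q$ be as in the second condition, and let $s=s(f)$. The intervals $(e^{-Kt_i}s,\,5e^{-t_i}s]$ are disjoint, because $t_{i+1}=2Kt_i$. So we can choose a level $t$ at which at most $W^n/I$ points $x\in Q$ satisfy

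$$e^{-Kt}s<|f(x)-z(x)|\le5e^{-t}s. \tag{6}$$

Let $P^*=\{x\in Q:|f(x)-z(x)|\le e^{-Kt}s\}$. It contains $A\cap Q$, since $Kt\le b\ell/4$.

Call $x\in Q$ *interior* if all lattice points within $\ell_\infty$ distance $2Kt$ of $x$ lie in $Q$. By (4), at most $W^n/I$ points of $Q$ are not interior.

Run the scan, correcting each guess so that $P$ always equals the scanned part of $P^*$. Let $X$ be the set of points where a correction is made. The function $f$ is always feasible, so $h=(f-f_x)/(2s)$ has $\|h\|_\infty\le1$, and $|h|\le e^{-Kt}$ on the scanned part of $A\cap Q$. The set $A$ is $e^t$-norming by (4). At an interior point, Lemma II.6 therefore gives

$$|f(x)-v_x|\le2e^{-t}s. \tag{7}$$

So the guess at an interior point is right unless (6) holds. Thus $|X|\le2W^n/I$, and this run is the run of a predictor.

*The truth wins.* Let $x$ be interior. By (4) and (7),

$$|\varphi(x)-\hat\varphi(x)|\le2e^{-\epsilon W}=o(1).$$

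If also $x\in A$, then $|z(x)-v_x|\le3e^{-t}s$. In that case either $|z(x)-v_x|\le\eta|v_x|$, or else $\hat\varphi(x)\le3e^{-\epsilon W}/\eta=o(1)$. Hence every interior point satisfies

$$\varphi(x)\big(\mathbf 1_S(x)-\mathbf 1_A(x)\big)\ge Y_x+(\alpha-\beta)\varphi(x)-o(1).$$

At the other points of $Q$, the same inequality holds with $4$ in place of $o(1)$. Sum over $Q$, and use (5) and the definition of a plateau:

$$\varphi_Q(S)-\varphi_Q(A)\ge\big((\alpha-\beta)c_0-\gamma-4/I-o(1)\big)W^n>0 .\qquad∎$$

**Theorem 1.** *Fix $n$, a spectrum $\Omega$, and parameters $\alpha>\max(|\Omega|,\beta)$ and $\eta\in(0,1)$. There are a constant $C$ and a deterministic polynomial-time algorithm such that the following holds for large $N$, every $\delta\in[2^{-N},1]$, and every admissible $z$. With probability at least $1-1/N$, for all $p\in V_N(\Omega)$ with $\|p\|_\infty\le1$ and all $\nu$ with $\|\nu\|\le\delta$, the algorithm on input $\delta$ and $p+z+\nu$ returns $q\in V_N(\Omega)$ with*

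$$\|p-q\|_\infty\le\exp\big(C(\log N)^{1/n}\big)\,\delta .$$

*Proof.* Take $\ell=\lceil((n+2)c^{-1}\log N)^{1/n}\rceil$, with $c$ from Lemma II.11. Multiplying a coordinate by a fixed real number preserves (1), so each $z_x$ is admissible. There are $N^n$ windows and at most $N$ rounds, and the $\tau_k$ do not depend on the data. By a union bound, the hypothesis of Lemma II.9 holds with probability at least $1-1/N$. That hypothesis involves only $z$, so the conclusion holds for all $p$ and $\nu$ at once.

Each call to the Window Algorithm takes time $2^{O(\ell^n)}=N^{O(1)}$. ∎

### H. Error $O(\delta)$ at a given point

The loss in Theorem 1 depends on the size of the instance. We remove it by passing to smaller and smaller windows around the point of interest.

**Theorem 2.** *In the setting of Theorem 1, for every $\zeta\in(0,1)$ there are a constant $C_\zeta$ and a polynomial-time algorithm with the following guarantee for large $N$. Given also a point $x\in\mathbb Z_N^n$, it returns a number within $C_\zeta\delta$ of $p(x)$, with probability at least $1-\zeta$.*

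*Proof.* We may take $x=0$. Let $N_0=N$ and $N_{i+1}=\lceil\sqrt{N_i}\rceil$. Stop at the last index $k$ with $N_k\ge N_*$, where $N_*$ is a large constant. Then $N_k<N_*^2$. Put $b_i=N_i^{-1/2}$, $\delta_0=\delta$ and $\delta_{i+1}=(1+1/N_i)\delta_i$. If $N_*$ is large, then

$$\sum_i b_i\le b,\qquad\sum_i1/N_i\le\zeta,\qquad\delta_i\le3\delta .$$

We build instances $y_i=p_i+z_i+\nu_i$ on $\mathbb Z_{N_i}^n$, starting with the given one. In each, $z_i$ is admissible, $\|\nu_i\|\le\delta_i$, and $p_i$ lies in

$$V^{(i)}=V_{N_i}\big(\Omega+(b_1+\dots+b_i)[-1,1]^n\big)\subset V_{N_i}(\Omega_1).$$

We also have a bound on $\|p_i\|_\infty$ that is fixed in advance and lies between $\delta_i$ and $2^{N_i}\delta_i$.

Rescale instance $i$ by this bound, and apply Theorem 1 for the spectrum $\Omega_1$. Undo the scaling, and let $q_i$ be the element of $V^{(i)}$ closest to the result in $\|\cdot\|$. Except with probability $1/N_i$,

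$$\|p_i-q_i\|_\infty\le2C_0N_i^C\delta_i .$$

Now let $y_{i+1}$ be the restriction of $\psi\cdot(y_i-q_i)$ to the window of side $N_{i+1}$ at $0$. Here $\psi$ is the bump with width $N_{i+1}$ and bandwidth $b_{i+1}$. Lemma II.3 provides $p_{i+1}\in V^{(i+1)}$ that agrees with $\psi\cdot(p_i-q_i)$ on the window up to

$$2C_0N_i^Ce^{-\sqrt{N_{i+1}}}\,\delta_i\le\delta_i/N_i .$$

In particular $\|p_{i+1}\|_\infty\le4C_0N_i^C\delta_i$. With $z_{i+1}=\psi z_i$, the new instance has all the required properties.

Since $\psi(0)=1$, telescoping gives

$$\Big|p(0)-\sum_{i=0}^kq_i(0)\Big|\le2C_0N_k^C\delta_k+\sum_{i<k}\delta_i/N_i=O(\delta).$$

The total failure probability is at most $\zeta$. ∎

## III. Robust polynomial curve fitting over $[-1,1]^n$

The *Chebyshev grid* of order $M$ consists of the $M^n$ points whose coordinates have the form $\cos(\pi(j+1/2)/M)$ with $0\le j<M$. As in [GZ16], we pass to the trigonometric problem by a cosine substitution. This repeats every sample $2^n$ times, so we have to revisit the places where independence was used.

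**Theorem 3.** *Fix $n$, $\lambda\in(0,1)$, $\alpha>\max(\lambda^n,\beta)$ and $\eta\in(0,1)$. Let $M$ be large and $\delta\in[2^{-M},1]$. Let $P$ have degree at most $\lambda M$ in each variable, with $|P|\le1$ on $[-1,1]^n$. Suppose that we are given $\delta$ and the values of $P+z+\nu$ on the Chebyshev grid, where $z$ is admissible and $|\nu|\le\delta$. Then a polynomial-time algorithm finds, with probability at least $1-1/M$, a polynomial $\hat P$ with the same degree bound and*

$$\max_{[-1,1]^n}|P-\hat P|\le\exp\big(O((\log M)^{1/n})\big)\,\delta .$$

*Proof.* Put $N=2M$, and substitute $\cos(\pi(x_i+1/2)/M)$ for the $i$th variable of $P$. We get $p\in V_N(\Omega)$ with $\Omega=[-\lambda/2,\lambda/2]^n$, a spectrum of measure $\lambda^n$. The data lifts to $\mathbb Z_N^n$, and it is symmetric in the mirrors $x_i\in-1/2+M\mathbb Z$.

View a window as a torus of side $\ell$. Its *walls* are the mirrors that cross it and the $n$ seams along which its opposite faces are glued. There are at most $2n$ walls. Call a cube *free* if no wall passes through it. The outlier errors within a free cube are independent.

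We run the Fourier Curve Fit Algorithm with one change: only free cubes count as plateaus. Plateaus still exist. Indeed, the cubes $Q_j$ in the proof of Lemma II.7 have disjoint projections on each axis, so at most $2n$ of them are not free, and we can increase $J$ by $2n$. The proof of the second condition in Lemma II.11 uses independence only inside $Q$, so it is unchanged. It remains to verify the first condition, that the zero set $S$ in a window is $e^{\kappa\ell}$-norming.

Let $\kappa'<\kappa$ be a small constant. Apply Lemma II.10 to every free cube of side $w\ge\kappa'\ell$. With probability $1-e^{-\Omega(\ell^n)}$, the part of $S$ in each such cube, viewed in $\mathbb Z_w^n$, is $e^{bw/2}$-norming for $\Omega_3$. Assume this.

Suppose that $S$ is not $e^{\kappa\ell}$-norming. Then some $f\in V_\ell(\Omega_2)$ has $\|f\|_\infty=|f(x_0)|=1$ and $\|f\|_S\le e^{-\kappa\ell}$. Let $w\in[\kappa'\ell,\kappa\ell]$ be a power of two. At any real point $x$ at distance at least $w$ from the walls, Corollary II.4 gives

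$$|f(x)|\le4C_0e^{-bw/2}\le e^{-bw/3}.$$

Consider the points $x_0+v(1,\dots,1)$ with $8nw\le v\le16nw$. Each wall excludes a set of $v$ of measure at most $2w$, so the bound holds for at least half of these $v$. They contribute at least $b/(240n)$ to the integral in Proposition II.1, taken along this line with $t=1$. Different values of $w$ give essentially disjoint ranges of $v$, and there are about $\log_2(\kappa/\kappa')$ of them. For small $\kappa'$, this is a contradiction.

The proof of Theorem 1 now applies and yields $q\in V_N(\Omega)$. Average $q$ over the $2^n$ reflections. This does not increase the error, because $p$ is symmetric. The average is a polynomial $\hat P$ in the cosines, of degree at most $\lambda M$ in each variable. ∎

## Appendix

We show that neither the threshold nor the error factor in Theorem 1 can be improved, regardless of running time. Let each $z(a)$ be $0$ with probability $\alpha\in(0,1)$, and a standard Gaussian otherwise. For any $\beta\in(0,\alpha)$, this is admissible when $\eta$ is small.

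**Proposition A.1.** *Take this noise, $\delta=2^{-N}$, and $N$ large. For every algorithm, there is a choice of $p$ and $\nu$ (depending on $z$, as in Theorem 1) such that, with probability at least $0.4$, the $\ell_\infty$ error is at least*

1. *$N^{-n/2}/20$, if the interior of $\Omega$ has measure greater than $\alpha$;*
2. *$\exp(c(\log N)^{1/n})\,\delta$ for a constant $c>0$, if the interior of $\Omega$ is nonempty.*

*Proof.* Condition on the zero set $S$ of $z$. Suppose that $f\in V_N(\Omega)$ has $\ell_2$ norm at most $1/10$ on the grid, and that $\|f\|_S\le\delta$. By Parseval's identity and Cauchy-Schwarz, $\|f\|_\infty\le1/10$. So both $(p,\nu)=(0,0)$ and $(p,\nu)=(f,-f\mathbf 1_S)$ are allowed.

In both cases the data vanishes on $S$ and is Gaussian elsewhere, and the two means are at distance at most $1/10$. The two distributions are therefore within total variation distance $1/20$. If such an $f$ exists with probability $1-o(1)$, then under one of the two strategies the error is at least $\|f\|/2$ with probability at least $0.4$.

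In the first case, $\dim V_N(\Omega)>|S|$ with high probability. Take $f$ that vanishes on $S$ and has $\ell_2$ norm $1/10$.

In the second case, choose $\xi$ and $b'>0$ with $\pm\xi+[-b',b']^n\subset\Omega$. For a small constant $c'$ and $w=c'(\log N)^{1/n}$, with high probability some $U(x,w)$ with $x\in\mathbb Z_N^n$ contains no point of $S$. Apply Lemma II.3 to the function $a\mapsto\cos(2\pi\xi\cdot(a-x))$, with bandwidth $b'$ and $L=N$. We get $g\in V_N(\Omega)$ with

$$g(x)\ge1/2,\qquad\|g\|\le2,\qquad\|g\|_S\le2e^{-b'w}.$$

Take $f=\tfrac12\delta e^{b'w}g$. Its $\ell_2$ norm is $o(1)$, and $\|f\|\ge\delta e^{b'w}/4$. ∎
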